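# The AND Limit of the Signed Power Mean Laplacian Does Not Survive Sampling: A Sharp Threshold in the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed power mean Laplacian $L_p$ merges the positive and negative edges of a graph through a matrix power mean with exponent $p$. Mercado, Tudisco and Hein showed that, when both kinds of edges are informative, every $p\in[1,\infty]$ recovers the clusters of the expected graph of a signed stochastic block model. They transferred this to sampled graphs for fixed integer $p$. We determine how far the transfer extends. For two clusters and a signal-to-noise ratio that diverges at most like a small power of the degree, the squared correlation between the bottom eigenvector and the clusters is $(1-p/p_c)_++o(1)$, with an explicit critical exponent $p_c$. For degrees up to a small power of the number of vertices, we also prove failure for $p\gg p_c\log d$, where $d$ is the degree, however strong the signal is. In particular the limit $L_\infty$, which acts as a Boolean AND in expectation, loses the clusters even when no edge has the wrong sign.

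## 1 Introduction

In a signed graph, positive edges join vertices that should be grouped together and negative edges join vertices that should be separated. A spectral method must merge the two edge sets into one matrix. Mercado, Tudisco and Hein [1] proposed the matrix power mean $L_p$ of the normalized Laplacian of the positive edges and the normalized signless Laplacian of the negative edges.

Their analysis has two steps. On the expected graph of a signed stochastic block model, the limit $p\to+\infty$ recovers the clusters exactly when the positive *and* the negative edges are informative [1, Corollary 1]. A perturbation argument then shows that sampled eigenvectors are close to expected ones [1, Theorem 6]. For $n$ vertices and degree $d$, the error bound has order $(\log n/d)^{1/(2p)}$ divided by the spectral gap. It tends to zero only if $p=o(\log d)$, so it does not reach the AND limit. On the other hand, the expected gap does not close as $p\to\infty$, and one might hope for a bound that is uniform in $p$.

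**Contributions.** We show that no such bound exists, and we locate the exponent at which the clusters are lost. Theorem 1 gives the limiting correlation for every sequence of exponents in $[1,\infty]$, for sparse and dense graphs with moderately strong signal. The correlation falls linearly and vanishes at an exponent of order $\rho^2d^{3/2}$, where $\rho$ is the relative contrast of the edge probabilities. Theorem 2 proves failure beyond this scale, up to a factor $\log d$, for contrasts up to $\rho=1$. It also shows that using many more eigenvectors does not help. Proofs are in the appendices.

**Notation.** Let $W^\pm$ and $D^\pm$ be the adjacency and degree matrices of the positive and negative edges. Put
$$T_1=(D^+)^{-1/2}W^+(D^+)^{-1/2},\qquad T_2=-(D^-)^{-1/2}W^-(D^-)^{-1/2},$$
with zero rows at isolated vertices. Thus $L^+_{\rm sym}=I-T_1$ and $Q^-_{\rm sym}=I-T_2$. The index $j$ ranges over $\{1,2\}$, we write $\bar j=3-j$, and upper signs refer to $j=1$. Eigenvalues are ordered increasingly. The semicircle law on $[-2,2]$ is $\mathrm{sc}$. Unless stated otherwise, asymptotic statements about random quantities hold in probability as $n\to\infty$.

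## 2 Related work

Power mean Laplacians were introduced for multilayer graphs in [2], where the limits $p\to\pm\infty$ are studied in expectation. Guarantees for other signed Laplacians on sampled graphs appear in [3, 4]. We know of no earlier analysis of the eigenvectors of $L_p$ on sampled graphs for exponents beyond the reach of [1].

Our transition is of the type found by Baik, Ben Arous and Péché [5]: an isolated eigenvalue merges with the bulk. Outliers of sums of free matrices are described in [6], and thresholds for several noisy views of correlated spikes in [7]. Noiry [8] obtains overlaps from the spectral measure at the spike, as we do. Cébron, Dahlqvist and Gabriel [9] identify such measures for sums as conditionally free convolutions. These results concern fixed spike strengths and fixed limiting spectra. Here the signal diverges in each layer, the summands are exponentially ill-conditioned, and the transition is driven by the exponent.

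We borrow several techniques. The centering of resolvents in Appendix A follows Haagerup and Lehner (see [10]). Linearization is due to Haagerup and Thorbjørnsen [11], and we combine it with the bounds of [12, 13]. Lemma 5 adapts the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [14] to degree-normalized matrices; that method has also been applied to regular block models [15]. Lemma 6 uses the resolvent recursion on the imaginary axis, as in [16].

### 2.1 The Signed Power Mean Laplacian and its AND Limit

Fix a diagonal shift $\varepsilon\ge0$. For real $p\geq1$ let
$$A_j=I-\frac{T_j}{1+\varepsilon},\qquad S_p=A_1^p+A_2^p,\qquad L_p=(1+\varepsilon)\,(S_p/2)^{1/p}.$$
This is the power mean of $L^+_{\rm sym}+\varepsilon I$ and $Q^-_{\rm sym}+\varepsilon I$. For two clusters and $p\ge1$, the algorithm of [1] embeds the vertices using a unit eigenvector $x_p$ for the smallest eigenvalue of $L_p$.

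Kato [17] proved that $L_\infty=\lim_{p\to\infty}L_p$ exists. He also showed that the spectral subspace of $L_\infty/(1+\varepsilon)$ for $[0,\alpha]$ is the intersection of the corresponding subspaces of $A_1$ and $A_2$. Ben Arous and Voiculescu [18] computed the spectral distribution of this maximum for free operators.

## 3 Stochastic Block Model Analysis for Large Exponents

We use the model of [1] with two clusters of size $n/2$. Let $\sigma\in\{\pm1\}^n$ be the labels and $\chi=\sigma/\sqrt n$. All edges, including loops, are independent, with probabilities
$$p^+_{\rm in}=\frac{d(1+\rho_1)}n,\quad p^+_{\rm out}=\frac{d(1-\rho_1)}n,\quad p^-_{\rm in}=\frac{d(1-\rho_2)}n,\quad p^-_{\rm out}=\frac{d(1+\rho_2)}n .$$
The degree $d\le n/2$ and the contrasts $\rho_j\in(0,1]$ may depend on $n$. Both layers are informative. On the expected graph, $\chi$ is therefore the bottom eigenvector for every $p\in[1,\infty]$, with gap at least $\min_j\rho_j$.

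Define the signal-to-noise ratios and the critical exponent by
$$\bar d=\frac d{1-d/n},\qquad \theta_j=\rho_j\sqrt{\bar d},\qquad \frac1{\theta^2}=\frac12\Big(\frac1{\theta_1^2}+\frac1{\theta_2^2}\Big),\qquad p_c=\frac4\pi(1+\varepsilon)\,\theta^2\sqrt{\bar d}.$$

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds. Suppose that $(\log n)^8\le d\le n/2$, that $\theta_1,\theta_2\to\infty$, and that $\theta_1,\theta_2\le d^c$. Then for every sequence $p=p_n\in[1,\infty]$,*
$$\langle x_p,\chi\rangle^2=\Big(1-\frac p{p_c}\Big)_++o(1).$$

In this regime the consistency conclusion of [1, Theorem 6] holds if and only if $p=o(p_c)$. When $d$ exceeds a suitable power of $\log n$, the regime includes signals with $\theta^2\gg\log n$, for which [1] proves that $L_1$ is consistent.

The proof also describes the transition. Suppose that $p/p_c\to\gamma\in(0,1)$. After rescaling $S_p$, its smallest eigenvalue tends to $\gamma e^{-\gamma}$, and all its other eigenvalues are at least $1/e-o(1)$. The two values meet at $\gamma=1$.

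Here is the intuition. A large power forces $x_p$ into the lower half of the spectrum of each layer. These two half-dimensional subspaces barely intersect, and $\chi$ misses each by a squared distance of about $1/(2\theta_j^2)$. For large $p$, uninformative vectors fit both constraints better than $\chi$ does.

### 3.1 Inconsistency for Arbitrarily Strong Signal

For constant contrast, the distances just mentioned have order $1/d$. This is finer than the accuracy of the random matrix comparison behind Theorem 1. A different argument, on the Galton–Watson tree, still proves failure.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Suppose that $d\le n^c$, that $\theta_1,\theta_2\to\infty$, and that $p/(p_c\log d)\to\infty$, where $p=\infty$ is allowed. Let the columns of $V$ be orthonormal eigenvectors for the $\lfloor n/d^4\rfloor$ smallest eigenvalues of $L_p$. Then $\|V^T\chi\|\to0$.*

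Fixing the contrasts gives the following special case.

**Corollary 1.** *Fix $\rho_1,\rho_2\in(0,1]$ and let $d\to\infty$ with $d\le n^c$. Then $\langle x_p,\chi\rangle\to0$ for $p=\infty$, and more generally whenever $p/(d^{3/2}\log d)\to\infty$.*

The case $\rho_1=\rho_2=1$ is a perfectly balanced graph. All its positive edges lie inside the clusters and all its negative edges lie between them.

Like [1, Theorem 6], our statements concern eigenvectors and not the subsequent $k$-means step. The constants $c$ are small and not optimized. For constant contrast we prove only failure; we do not prove that consistency persists for all $p=o(d^{3/2})$.

# Appendices

- Appendix A proves Theorem 1, using a comparison lemma (Lemma 4).
- Appendix B proves that lemma.
- Appendix C proves Theorem 2.
- Appendix D states the results quoted from [12, 13].

Both theorems use the following comparison between exponents.

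**Lemma 1.** *Suppose that $A_1$ and $A_2$ together have at least $n+r$ eigenvalues in $[0,\alpha]$. Let $1\le q\le p\le\infty$ with $q$ finite. Then every unit vector $x$ in the span of $r$ bottom eigenvectors of $L_p$ satisfies $x^TS_qx\le2\alpha^q$.*

*Proof.* The two spectral subspaces for $[0,\alpha]$ intersect in dimension at least $r$. For $p=\infty$, Kato's theorem places $x$ in this intersection, and the claim follows. For finite $p$, Courant–Fischer gives $x^TS_px\le\lambda_r(S_p)\le2\alpha^p$. Now apply Jensen's inequality to the average of the spectral measures of $A_1$ and $A_2$ at $x$. ∎

## A Proof of Theorem 1

The hypotheses of Theorem 1 hold throughout Appendices A and B. Put $Y_j=\sqrt{\bar d}\,T_j$, $\mathbf e=\mathbf 1/\sqrt n$ and $Q=I-\mathbf e\mathbf e^T$. Let $H_j$ be the positive multiple of $\pm(W^\pm-\mathbb EW^\pm)$ with $\mathbb EH_j^2=I$. Its entries are $O(d^{-1/2})$ and have variance $O(1/n)$.

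Let $\mathbf e_j$ be the unit vector along $(D^\pm)^{1/2}\mathbf 1$, so that $Y_j\mathbf e_j=\pm\sqrt{\bar d}\,\mathbf e_j$. Put $Q_j=I-\mathbf e_j\mathbf e_j^T$ and $Y_j^\circ=Q_jY_jQ_j$.

**Lemma 2.** *With probability tending to one, $\|H_j\|\le3$, $\|\mathbf e_j-\mathbf e\|=O(d^{-1/2})$, and*
$$\|Y_j^\circ-QH_jQ-\theta_j\chi\chi^T\|=O(d^{-1/3}).$$

*Proof.* The first bound follows from Theorem 3(a). The second follows from
$$\|(D^\pm/d)^{1/2}\mathbf e-\mathbf e\|\le\|(D^\pm/d-I)\mathbf e\|=\|(W^\pm-\mathbb EW^\pm)\mathbf e\|/d.$$
By Chernoff's bound, $E_j=(D^\pm/d)^{-1/2}$ satisfies $\|E_j-I\|=O(\sqrt{\log n/d})=O(d^{-7/16})$. Moreover,
$$Y_j^\circ=Q_jE_j\Big(\pm\sqrt{\bar d}\,\mathbf e\mathbf e^T+\theta_j\chi\chi^T+(1+O(\rho_j^2))H_j\Big)E_jQ_j .$$
The first term has norm $\sqrt{\bar d}\,\|Q_jE_j\mathbf e\|^2=O(d^{-3/8})$. In the other two, replacing $Q_jE_j$ by $Q$ costs $O(\theta_jd^{-7/16})$. This and $\rho_j^2$ are $O(d^{-1/3})$ when $c\le1/10$. ∎

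### A.1 A Bounded Block Operator

The powers $A_j^p$ are too ill-conditioned to approximate directly. We encode $S_p$ in a bounded operator instead. Given self-adjoint $K_1,K_2$, a unit vector $\xi$ with projection $\Pi$, and $b\in\{0,1\}$, let
$$\mathcal M_b=\begin{pmatrix}-K_1&I\\ I&-K_2\end{pmatrix}-b\begin{pmatrix}\Pi&\Pi\\ \Pi&\Pi\end{pmatrix}.$$
For any block operator $\Lambda$, let $[\Lambda]$ be the scalar matrix with entries $\langle\xi,\Lambda_{kl}\xi\rangle$.

Given a continuous function $f$, we use two versions of $\mathcal M_b$. In the graph version, $K_j=f(Y_j)$ and $\xi=\chi$.

The free version $\mathcal M_b^{\rm fr}$ is built on the $\ell^2$ space of finite words in the letters $1,2$. Let $l_j$ prepend the letter $j$. The operators $s_j=l_j+l_j^*$ are free semicircular variables. Take $\xi=\Omega$, the empty word, and $K_j=f(s_j+\theta_j\Pi)$. For $\theta_j>1$, the spectral measure of $s_j+\theta_j\Pi$ at $\Omega$ is (see [8, 9])
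$$\nu_j(dx)=\frac{\mathrm{sc}(dx)}{1+\theta_j^2-\theta_jx}+(1-\theta_j^{-2})\,\delta_{\theta_j+1/\theta_j}.\tag{1}$$
With $a_j=\int f\,d\nu_j$ we thus have
$$J_b:=[\mathcal M_b^{\rm fr}]=\begin{pmatrix}-a_1-b&1-b\\1-b&-a_2-b\end{pmatrix}.$$

**Lemma 3.** *Suppose that $|f|\le2$, $\int f\,d\mathrm{sc}=0$ and $\|f\|_2^2:=\int f^2d\mathrm{sc}<1$. If $J_b$ is invertible, then so is $\mathcal M_b^{\rm fr}$, and*
$$\|(\mathcal M_b^{\rm fr})^{-1}\|\le\frac{C\|J_b^{-1}\|}{(1-\|f\|_2)^2},\qquad[(\mathcal M_b^{\rm fr})^{-1}]=J_b^{-1}.$$

*Proof.* Let $P_j$ project onto the words beginning with $j$, so that $I=\Pi+P_1+P_2$. For each word $v$ not beginning with $j$, the span of $v,jv,jjv,\dots$ is invariant under $s_j+\theta_j\Pi$. These spans are mutually orthogonal, and for $v\neq\Omega$ the spectral measure at $v$ is $\mathrm{sc}$. Hence $K_jP_{\bar j}=P_jK_jP_{\bar j}$, and this operator has norm $\|f\|_2$.

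Suppose that $\mathcal M^{\rm fr}_b(y_1,y_2)=(h_1,h_2)$. Projecting row $j$ by $P_{\bar j}$, $\Pi$ and $P_j$ gives
$$\begin{aligned}
P_{\bar j}y_{\bar j}&=P_{\bar j}K_jP_jy_j+P_{\bar j}h_j,\\
J_b\,(\langle\Omega,y_j\rangle)_j&=(\langle\Omega,h_j+K_jP_jy_j\rangle)_j,\\
P_jy_{\bar j}&=K_jP_{\bar j}y_j+P_jK_j(P_j+\Pi)y_j+P_jh_j .
\end{aligned}$$
Summing norms over $j$ in the first line gives $\sum_j\|P_jy_j\|\le2\|h\|/(1-\|f\|_2)$. The second line then bounds $\|\Pi y_j\|$. The third bounds $\sum_j\|P_{\bar j}y_j\|$, at the cost of another factor $(1-\|f\|_2)^{-1}$. Since $\mathcal M_b^{\rm fr}$ is self-adjoint, this proves the first claim.

If $h_1,h_2$ are multiples of $\Omega$, the first line gives $P_jy_j=0$. The second line then gives the second claim. ∎

**Lemma 4.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds with $L=d^{c_0}$. Let $\theta_j\le L$, and let $f$ be nondecreasing and $L$-Lipschitz with $|f|\le2$. On the event of Lemma 2, except with probability $O(L^{-2})$:*

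*(a) $|\frac1n\operatorname{Tr}f(Y_j)-\int f\,d\mathrm{sc}|\le1/L$.*

*(b) If $\int f\,d\mathrm{sc}=0$ and $\|(\mathcal M_b^{\rm fr})^{-1}\|\le L$, then $\|\mathcal M_b^{-1}\|\le2L$ and $\|[\mathcal M_b^{-1}]-[(\mathcal M_b^{\rm fr})^{-1}]\|\le1/L$.*

The proof is in Appendix B. We take $c=c_0/16$ in Theorem 1, so that $\theta^4\le L^{1/4}$.

### A.2 The Bottom of the Spectrum

For finite $p$ write $S=S_p$ and
$$t=\frac p{(1+\varepsilon)\sqrt{\bar d}},\qquad\kappa=\frac4{\pi t},\qquad\gamma=\frac p{p_c}=\frac1{\kappa\theta^2},\qquad G(\zeta)=\chi^T(S/\kappa+\zeta)^{-1}\chi .$$

**Proposition 1.** *Suppose that $t\to\infty$ and $t\le\theta^4$.*

*(a) If $u>0$ is fixed, or if $u=\log t$, then $G(ue^u)=(1+o(1))\,e^{-u}/(u+\gamma)$.*

*(b) $\lambda_2(S/\kappa)\ge1/e-o(1)$.*

*Proof.* For $u\in[-1,\log t]$ define
$$F(x)=\frac{e^u}{e^u+(1-tx/p)_+^p},\quad \bar F=\int F\,d\mathrm{sc},\quad f=\frac F{\bar F}-1,\quad g=e^{-u}\bar F,\quad z=\frac1g-2e^u .$$
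Then $K_j=f(Y_j)=g^{-1}(A_j^p+e^u)^{-1}-I$. For a vector $y$, put $y_j=(A_j^p+e^u)y$. Direct substitution gives
$$(S-z)y=y_1+y_2-y/g,\qquad\mathcal M_0(y_1,y_2)=\big((S-z)y,\ (S-z)y\big).\tag{2}$$

We next estimate the scalar quantities, uniformly in $u$. Let $\phi(s)=1/(1+e^{-s})$. Since $t/p\le d^{-1/2}$, on $[-2,2]$ we have $F(x)=\phi\big(u+tx(1+O(d^{-1/2}))\big)$. Where $|tx|>3\log t$, this differs from $1_{x>0}$ by $o(1/t)$. Where $|tx|\le3\log t$, it differs from $\phi(u+tx)$ by $O(d^{-1/2}\log t)$, and the density of $\mathrm{sc}$ is $1/\pi+O(t^{-2}\log^2t)$.

Using $\int_{\mathbb R}(\phi(u+s)-1_{s>0})\,ds=u$ and $\int_{\mathbb R}\phi(1-\phi)=1$, we get
$$\bar F=\frac12+\frac{u+o(1)}{\pi t},\qquad\int F(1-F)\,d\mathrm{sc}=\frac{1+o(1)}{\pi t}.$$
By (1) and the bound $1-F(x)\le e^{1-tx}$, we also have $\int(1-F)\,d\nu_j=(1+o(1))/(2\theta_j^2)$. Consequently
$$\begin{aligned}
z&=-\kappa e^u(u+o(1)),\\
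\|f\|_2^2&=1-\kappa(1+u+o(1)),\\
a_j&=1-\kappa(u+o(1))-(1+o(1))\theta_j^{-2}.
\end{aligned}\tag{3}$$
The function $f$ is nondecreasing, $O(t)$-Lipschitz and bounded by $2$, and it has semicircle mean zero.

(a) By (3), $1-a_1a_2=(2+o(1))\kappa(u+\gamma)$. Lemma 3 gives $\|(\mathcal M_0^{\rm fr})^{-1}\|=O(t^3)\le L$, so Lemma 4 applies. Since $z<0$, we may take $y=(S-z)^{-1}\chi$ in (2). Then $\chi^T(y_1+y_2)$ is the sum of the entries of $[\mathcal M_0^{-1}]$, and so
$$\chi^T(S-z)^{-1}\chi=g\Big(\frac{2+a_1+a_2}{1-a_1a_2}-1+O(1/L)\Big)=\frac{1+o(1)}{\kappa e^u(u+\gamma)} .$$
Multiplying a positive $\zeta$ by $1+o(1)$ multiplies $G(\zeta)$ by $1+o(1)$. This proves (a).

(b) Fix $\delta\in(0,1)$ and let $u\in[-1+\delta,1]$. Since $a_j\to1$, we have $\|J_1^{-1}\|\le1$. Hence $\|(\mathcal M_1^{\rm fr})^{-1}\|=O(t^2)\le L$. Also $\partial_uf$ is uniformly bounded. Applying Lemma 4 on a net of $O(L)$ values of $u$ shows that, with probability tending to one, $\mathcal M_1$ is invertible for all $u\in[-1+\delta,1]$.

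Suppose that $y\perp\chi$ and that $(S-z)y$ is a multiple of $\chi$. By (2), $(S-z)y=\Pi(y_1+y_2)$. Then $\mathcal M_1(y_1,y_2)=0$, so $y=0$. Thus $z$ is not an eigenvalue of the compression of $S$ to $\chi^\perp$.

As $u$ varies, $z/\kappa$ covers $[0,(1-\delta)e^{\delta-1}-o(1)]$. The compression is positive semidefinite, so its spectrum, divided by $\kappa$, lies above this interval. Courant–Fischer and $\delta\to0$ give (b). ∎

### A.3 Conclusion of the Proof

By passing to subsequences, it suffices to treat four cases.

**Case 1: $t$ has a finite limit.** Here $\gamma\to0$, and we must show that $\langle x_p,\chi\rangle^2\to1$. By Lemma 2, $Y_j$ has a unit eigenvector $v_j=\chi+o(1)$ with eigenvalue $\theta_j+O(1)$. Apart from this eigenvalue and that of $\mathbf e_j$, its spectrum is $O(1)$.

Let $B_j$ be $A_j$ with the eigenvalue of $v_j$ replaced by $1$. Then
$$A_j^p=B_j^p-b_jv_jv_j^T,\qquad 1-e^{-t\theta_j/2}\le b_j\le1 .$$
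Since $\|\mathbf e_1-\mathbf e_2\|=O(d^{-1/2})$, we have $B_1+B_2=2I+O(d^{-1/2})$. Jensen's inequality therefore gives $x^T(B_1^p+B_2^p)x\ge2-O(t)$ for unit $x$. Since $\|B_1\|^p\le e^{O(t)}$, testing with $v_2$ gives
$$\lambda_1(S)\le2+o(t)-(1-o(1))(b_1+b_2).$$

If $t\to0$, then $t=o(b_j)$, and the two bounds force $\sum_jb_j\langle x_p,v_j\rangle^2\ge(1-o(1))(b_1+b_2)$. If $t$ has a positive limit, then $\lambda_1(S)\to0$, while $S\succeq A_2^p\succeq e^{-O(t)}(I-v_2v_2^T)$. In both situations $\langle x_p,\chi\rangle^2\to1$.

**Case 2: $t\to\infty$ and $\gamma$ has a finite limit, again denoted $\gamma$.** Let $\mathsf W$ be the principal branch of the Lambert function, the inverse of $u\mapsto ue^u$. By Proposition 1(a), for every $\zeta>0$,
$$G(\zeta)\to G_\gamma(\zeta)=\frac{e^{-\mathsf W(\zeta)}}{\mathsf W(\zeta)+\gamma}.$$
We have $\zeta G_\gamma(\zeta)\to1$ as $\zeta\to\infty$. So the spectral measure of $S/\kappa$ at $\chi$ converges weakly to a probability measure $\mu_\gamma$ with $\int(x+\zeta)^{-1}\mu_\gamma(dx)=G_\gamma(\zeta)$.

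The function $\mathsf W$ is analytic off $(-\infty,-1/e]$ and extends continuously to the closed upper half-plane. There it is real only on $[-1/e,\infty)$, where it is at least $-1$. Hence $\mu_\gamma$ has no atoms if $\gamma>1$. If $\gamma\le1$, its only possible atom is at $\gamma e^{-\gamma}$, with mass
$$\lim_{u\to-\gamma}\frac{(ue^u+\gamma e^{-\gamma})\,e^{-u}}{u+\gamma}=1-\gamma ,$$
and it has no other mass in $[0,1/e)$.

If $\gamma\ge1$, the limit is atomless, so every unit eigenvector has overlap $o(1)$ with $\chi$. If $\gamma<1$, then $\gamma e^{-\gamma}<1/e$, and by Proposition 1(b) only $\lambda_1$ can carry the atom. Hence $\lambda_1(S/\kappa)\to\gamma e^{-\gamma}$ and $\langle x_p,\chi\rangle^2\to1-\gamma$.

**Case 3: $\gamma\to\infty$ and $t\le\theta^4$.** Put $\lambda=\lambda_1(S/\kappa)$. Proposition 1(a) with $u=1,2$ gives
$$\frac{\lambda+e}{\lambda+2e^2}\le\frac{G(2e^2)}{G(e)}\to\frac1e .$$
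So $\lambda=O(1)$, and $\langle x_p,\chi\rangle^2\le(\lambda+e)G(e)=O(1/\gamma)$.

**Case 4: $t>\theta^4$ or $p=\infty$.** Let $q\le p$ be the exponent for which $t=\theta^4$. In this paragraph $t,\kappa,\gamma,G$ refer to $q$. Apply Lemma 4(a) to the piecewise linear function that rises from $0$ at $-1/t$ to $1$ at $-1/(2t)$. Its semicircle mean is at least $\frac12+\frac1{7t}$. So each $A_j$ has more than $n/2$ eigenvalues that are at most $1+1/q$, and Lemma 1 gives $x_p^TS_qx_p\le2e$. By Cauchy–Schwarz and Proposition 1(a) with $u=\log t$,
$$\langle x_p,\chi\rangle^2\le\Big(\frac{2e}\kappa+t\log t\Big)G(t\log t)=O\Big(\frac{\log\theta}{\theta^2}\Big)\to0.\qquad∎$$

## B Proof of Lemma 4

Write $x\lesssim y$ if $x\le L^{O(1)}y$, with an absolute exponent that does not depend on $c_0$. We choose $c_0$ small at the end.

**Step 1: normalizing the noise.** We have $\mathbb E(QH_jQ)^2=Q-\Gamma_j$, where $\Gamma_j=\mathbb E[QH_j\mathbf e\mathbf e^TH_jQ]$ is positive semidefinite with norm $O(1/n)$. Give the eigenvalues of $\Gamma_j^{1/2}$ independent random signs and add the result to $QH_jQ$. This yields independent centered matrices $\tilde H_j$ on $\mathbf e^\perp$ with
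$$\mathbb E\tilde H_j^2=I,\qquad\|\tilde H_j-QH_jQ\|=O(n^{-1/2}).$$

**Step 2: linear pencils.** Let $\beta_0,\beta_1,\beta_2$ be Hermitian matrices whose size and norm are $\lesssim1$. Put
$$\Lambda_0=\beta_0\otimes I+\sum_j\beta_j\otimes\tilde H_j,\qquad\Lambda_0^{\rm fr}=\beta_0\otimes I+\sum_j\beta_j\otimes s_j .$$
In Theorem 3, the matrix $\Lambda_0$ has $\Sigma\lesssim1$, $R\lesssim d^{-1/2}$ and $v\lesssim n^{-1/2}$.

Since $\mathbb E\tilde H_i\tilde H_j=\delta_{ij}I$, the formula for semicircular moments as sums over noncrossing pairings identifies the free model. Applying $\mathrm{id}\otimes\tau$ to a word in the free models of the $\tilde H_j$ gives $I$ times the corresponding moment of $s_1,s_2$. The traces are faithful, so the free model of $\Lambda_0$ has the same spectrum as $\Lambda_0^{\rm fr}$. Applying $\mathrm{id}\otimes\tau$ to its resolvent gives $[(\zeta-\Lambda_0^{\rm fr})^{-1}]\otimes I$.

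Let $\eta=d^{-1/20}$. We claim:

(i) With probability at least $1-1/n$, the spectrum of $\Lambda_0$ lies within distance $\lesssim d^{-1/12}$ of that of $\Lambda_0^{\rm fr}$.

(ii) If $\operatorname{Im}\zeta\ge\eta$, and $[\cdot]$ on the graph side refers to any fixed unit vector in $\mathbf e^\perp$, then
$$\mathbb E\big\|[(\zeta-\Lambda_0)^{-1}]-[(\zeta-\Lambda_0^{\rm fr})^{-1}]\big\|\lesssim d^{-1/4}.$$

Claim (i) is Theorem 3(a) together with $\log n\le d^{1/8}$.

For (ii), Theorem 3(b) shows that the bias is $\lesssim d^{-3/10}$. To bound the fluctuations, replace $\tilde H_j$ by $QH_jQ$, at a cost $\lesssim n^{-1/2}\eta^{-2}$. Let $\mathcal G$ be the resulting resolvent and let $h,h'$ be fixed unit vectors. Let $x_k,y_k$ be the norms of the blocks of $\mathcal G^*h$ and $\mathcal Gh'$ at vertex $k$. Then $\sum x_k^2$ and $\sum y_k^2$ are at most $\eta^{-2}$.

Resampling the edge $\{k,l\}$ in layer $j$ changes the corresponding entries of $H_j$ by some $\delta_{kl}=O(d^{-1/2})$. By the resolvent identity, applied twice, $\langle h,\mathcal Gh'\rangle$ changes by
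$$\lesssim|\delta_{kl}|(x_ky_l+x_ly_k)+\eta^{-1}\delta_{kl}^2(x_k+x_l)(y_k+y_l).$$
Chernoff's bound gives $\mathbb E\max_k\sum_l\delta_{kl}^2=O(1)$. The Efron–Stein inequality therefore gives variance $\lesssim d^{-1}\eta^{-6}=d^{-7/10}$. This proves (ii).

**Step 3: rational approximation.** Cut $f$ off linearly outside $[-2L,2L]$, convolve with the Poisson kernel of height $L^{-6}$, and take a Riemann sum. This gives a function
$$r(x)=\sum_k\frac{c_k}{x-\zeta_k},$$
real on $\mathbb R$, with $|f-r|\le L^{-4}$ on $[-2L,2L]$. The number of terms and all of $|c_k|$, $|\zeta_k|$, $|\operatorname{Im}\zeta_k|^{-1}$ are $\lesssim1$. By the resolvent identity, $\|r(X)-r(X')\|\lesssim\|X-X'\|$ for self-adjoint $X,X'$.

Put $X_j=\tilde H_j+\theta_j\chi\chi^T$ on $\mathbf e^\perp$. We have $f(Y_j)=f(\pm\sqrt{\bar d})\,\mathbf e_j\mathbf e_j^T+Q_jf(Y_j^\circ)Q_j$. So Lemma 2 gives
$$\big\|f(Y_j)-\big(f(\pm\sqrt{\bar d})\oplus r(X_j)\big)\big\|\le2L^{-4}\tag{4}$$
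with respect to the decomposition $\mathbb R\mathbf e\oplus\mathbf e^\perp$.

The rank-one term in $X_j$ changes the trace of $r(X_j)$ by $\lesssim1$. Averaging (ii) for $\Lambda_0=\tilde H_j$ over an orthonormal basis and applying Markov's inequality now proves part (a).

**Step 4: linearization.** Let $\widehat{\mathcal M}$ be the operator $\mathcal M_b$ on $\mathbf e^\perp$ with $K_j=r(X_j)$. Define $\widehat{\mathcal M}^{\rm fr}$ in the same way from $s_j+\theta_j\Pi$. Fix a real $\lambda$ with $|\lambda|\le3/(4L)$. Under the hypothesis of (b), $\|(\widehat{\mathcal M}^{\rm fr}-\lambda)^{-1}\|\le5L$.

We can write $\widehat{\mathcal M}-\lambda=\mathcal A-\mathcal B\mathcal D^{-1}\mathcal C$. Here $\mathcal D=\bigoplus_{j,k}(X_j-\zeta_k)$, the blocks of $\mathcal B$ and $\mathcal C$ are scalars, and $\mathcal A$ is affine in $\Pi$. Let $\Lambda$ be the Hermitian dilation of $\left(\begin{smallmatrix}\mathcal A&\mathcal B\\ \mathcal C&\mathcal D\end{smallmatrix}\right)$. It has the form
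$$\Lambda=\Lambda_0+\beta\otimes\Pi,$$
with $\Lambda_0$ as in Step 2 and $\|\beta\|\lesssim1$. We always have $\|\mathcal D^{-1}\|\lesssim1$. By the Schur complement formula, $\|\Lambda^{-1}\|\lesssim1$ if and only if $\|(\widehat{\mathcal M}-\lambda)^{-1}\|\lesssim1$, and the latter inverse is a block of the former. The same holds in the free model, so $\|(\Lambda^{\rm fr})^{-1}\|\lesssim1$.

Removing $\beta\otimes\Pi$ preserves this last bound. Indeed, define $s'$ like $s_1$, but appending the letter at the right end of the word. It commutes with $s_1,s_2$ and has absolutely continuous spectrum. The unitaries $e^{iks'}$ therefore tend weakly to zero as $k\to\infty$. Since $\beta\otimes\Pi$ has finite rank,
$$\|\Lambda_0^{\rm fr}h\|=\lim_{k\to\infty}\|\Lambda^{\rm fr}(I\otimes e^{iks'})h\|$$
for every $h$. Thus $\|(\Lambda_0^{\rm fr})^{-1}\|\lesssim1$.

Now apply (i), and (ii) at $\zeta=i\eta$. Except with probability $\lesssim d^{-1/5}$,
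$$\|\Lambda_0^{-1}\|\lesssim1,\qquad\|[\Lambda_0^{-1}]-[(\Lambda_0^{\rm fr})^{-1}]\|\lesssim\eta .$$
Put $\Xi=I+\beta[\Lambda_0^{-1}]$. By the Woodbury formula, $\Lambda$ is invertible exactly when $\Xi$ is. In that case
$$\Lambda^{-1}=\Lambda_0^{-1}-\Lambda_0^{-1}(\Xi^{-1}\beta\otimes\Pi)\Lambda_0^{-1},\qquad\Xi^{-1}=I-\beta[\Lambda^{-1}].$$
The second identity gives $\|(\Xi^{\rm fr})^{-1}\|\lesssim1$. Since $\|\Xi-\Xi^{\rm fr}\|\lesssim\eta$, the first then gives
$$\|\Lambda^{-1}\|\lesssim1,\qquad\|[\Lambda^{-1}]-[(\Lambda^{\rm fr})^{-1}]\|\lesssim\eta .$$

**Step 5: conclusion.** Apply Step 4 on a net of $L^{O(1)}$ values of $\lambda$ that contains $0$. Except with probability $\lesssim d^{-1/5}$, the self-adjoint matrix $\widehat{\mathcal M}$ has no spectrum in $[-\frac3{4L},\frac3{4L}]$, and
$$\|[\widehat{\mathcal M}^{-1}]-[(\widehat{\mathcal M}^{\rm fr})^{-1}]\|\lesssim\eta .$$
By (4), $\mathcal M_b$ is within $2L^{-4}$ of the direct sum of $\widehat{\mathcal M}$ and
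$$\begin{pmatrix}-f(\sqrt{\bar d})&1\\1&-f(-\sqrt{\bar d})\end{pmatrix}.$$
Since $f$ is nondecreasing with mean zero, this matrix has determinant at most $-1$, and its inverse has norm at most $3$. In both models, passing from $r$ back to $f$ therefore changes the inverse by $O(L^{-2})$. Part (b) follows when $c_0$ is small enough. ∎

## C Proof of Theorem 2

We construct a polynomial in $T_1,T_2$ that nearly fixes the bottom eigenvectors and nearly annihilates $\chi$. The second property is checked on a tree.

Let the root $o$ have a uniform label $\sigma_o$. For each colour $j$, every vertex independently has $\mathrm{Poisson}(d)$ children attached by edges of colour $j$. A child inherits its parent's label with probability $(1+\rho_1)/2$ for colour $1$ and $(1-\rho_2)/2$ for colour $2$. For fixed $d$, this tree is the local weak limit of the signed graph. Define $T_1,T_2$ on it by the same formulas as before.

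Let $\mathcal H$ be the space of real square-integrable functions of the labelled rooted tree. For $h\in\mathcal H$, let $h(v)$ be its value when the root is moved to $v$, and put
$$\mathcal T_jh=\sum_vT_j(o,v)\,h(v).$$
Local weak limits satisfy the mass-transport principle, so $\mathcal T_j$ is a self-adjoint contraction. We write $\sigma\in\mathcal H$ for the label of the root.

### C.1 From the Graph to the Tree

Our polynomials have degree far larger than the diameter of the graph, so a coupling of neighbourhoods is not enough.

**Lemma 5.** *Let $N\ge d+\log n$. Let $\Phi$ be a real noncommutative polynomial of degree at most $N$, whose coefficients have absolute sum at most $e^N$. Suppose that $\|\Phi\|\le1$ at every pair of self-adjoint contractions. Then*
$$\mathbb E\,\chi^T\Phi(T_1,T_2)\chi=\langle\sigma,\Phi(\mathcal T_1,\mathcal T_2)\sigma\rangle+O(N^8/n).$$
*Up to the same error, $\frac1n\mathbb E\operatorname{Tr}\Phi(T_1,T_2)$ equals the expected $(o,o)$ entry of $\Phi$ on the tree.*

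*Proof.* Keep $d,\rho_1,\rho_2$ and $\Phi$ fixed. Let $\varphi(1/m)$ be either graph expectation when the graph has an even number $m\ge2d$ of vertices. Then $|\varphi(1/m)|\le1$. We first show that $\varphi$ extends analytically to the disc $|x|\le x_0:=1/(100N^2)$, where it is bounded by $e^{O(N^2)}$.

Expand each monomial as a sum over walks. Group the walks according to which positions coincide and which labels the vertices carry. There are at most $(2N+2)^{N+1}$ groups per monomial. Consider a group with $k_+$ and $k_-$ distinct vertices of the two labels and $l$ distinct coloured edges. With $x=1/m$, it contributes
$$\pm\,x^{\,l-k_+-k_-+1}\prod_{0\le i<k_+}(\tfrac12-ix)\prod_{0\le i<k_-}(\tfrac12-ix)\prod_{\text{edges }a}\lambda_a,\qquad\lambda_a\in[0,2d],$$
times the expected product of the degree weights, given that these edges are present. The exponent of $x$ is nonnegative because the walk is connected.

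The product of degree weights is at most $1$. It is a function, not depending on $m$, of $O(N^2)$ variables $\mathrm{Bernoulli}(\lambda x)$ and $O(N)$ variables $\mathrm{Binomial}(\frac1{2x}-k_\pm,\lambda x)$. These are independent, and each has its own $\lambda\in[0,2d]$. The binomial probabilities
$$\frac{\lambda^s}{s!}\prod_{0\le i<s}\big(\tfrac12-(k_\pm+i)x\big)\;(1-\lambda x)^{1/(2x)-k_\pm-s},\qquad s\ge0,$$
are analytic on the disc. Their absolute values sum to at most
$$e^{O(d)}\sum_s\frac{(2\lambda)^s}{s!}\prod_{0\le i<s}(1+ix_0)=e^{O(d)}(1-2\lambda x_0)^{-1/x_0}=e^{O(d)} .$$
For a Bernoulli variable the corresponding sum is at most $1+4dx_0$. This proves the extension and the bound. At $x=0$ only trees contribute and the binomials become Poisson, so $\varphi(0)$ is the value on the tree.

Truncate the Taylor series of $\varphi$ at a degree $D$ of order $N^2$. This gives a polynomial $P$ with $|P-\varphi|\le1/n$ on $[0,x_0/e]$. Put $m_0=4D^2$, and let $B$ be the maximum of $|P|$ on $[0,1/m_0]$. Markov's inequality for polynomials gives $|P'|\le2D^2m_0B$ on this interval.

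Every point of the interval is within $m_0^{-2}$ of some $1/m$ with $m\ge m_0$ even, and there $|P|\le2$. Hence $B\le2+B/2$, so $B\le4$. For $n\ge m_0$ we obtain
$$|\varphi(1/n)-\varphi(0)|\le(8D^2m_0+2)/n=O(N^8/n).$$
For $n<m_0$ the claim is trivial. ∎

### C.2 Two Estimates on the Tree

Both estimates concern a single colour $j$. In this subsection, children, neighbours and degrees $D_v$ refer to that colour.

Let $\mu_j$ be the random spectral measure at the root of $T_j$, acting on $\ell^2$ of the tree. It is symmetric because trees are bipartite.

**Lemma 6.** *For large $d$ and $d^{-2}\le\eta\le\frac12d^{-1/2}$,*
$$\mathbb E\big[\mu_j([-2\eta,2\eta])^2\big]\le48\eta^2d,\qquad\mathbb E\,\mu_j([-\eta/4,\eta/4])\ge8d^{-4}.$$

*Proof.* For $y\in[d^{-4},d^{-1/2}]$ put $g(y)=\int\frac y{x^2+y^2}\,\mu_j(dx)$ and $y'=y\sqrt d$. For $v\ne o$, let $g_v$ be the same integral at $v$ for the restriction of $T_j$ to the subtree of $v$. Put $R_v=\sqrt d\,g_v/D_v$. Diagonal resolvent entries at $iy$ are purely imaginary, so the Schur complement formula gives
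$$R_v=\frac1{y'/d+Z_v},\qquad Z_v=\frac1d\sum_{w\text{ child of }v}(R_w+y'),\qquad g(y)=\frac{D_o}{\sqrt d\,Z_o}\ \text{ if }D_o\ge1 .$$
The $R_w$ attached to the children of a vertex are independent copies of one variable $R\le d^5$. So each $Z_v$ is a copy of one compound Poisson variable $Z$.

Suppose that $\mathbb ER^2\le4$. Then $\mathbb EZ\le3$ and $\operatorname{Var}Z\le9/d$. Jensen's inequality gives $\mathbb EZ\ge\mathbb ER\ge1/(\mathbb EZ+1/d)$, so $\mathbb EZ\ge1-1/d$. The jumps of $Z$ are nonnegative, so
$$\mathbb P(Z\le\mathbb EZ-s)\le e^{-s^2/(2\operatorname{Var}Z)}\qquad(s\ge0).$$
Hence $\mathbb P(Z\le2/3)\le e^{-d/200}$, and $\mathbb ER^2\le9/4+d^{10}e^{-d/200}\le3$.

At $y'=1$ we have $R_v\le d/D_v$, which gives $\mathbb ER^2\le2$. Since $\mathbb ER^2$ is continuous in $y$, the bounds of the previous paragraph hold on the whole range of $y$. Together with $g(y)\le1/y$, they give
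$$\mathbb E\,g(y)^2\le3d,\qquad\mathbb E\,g(y)\ge\sqrt d/4 .$$
To conclude, use $\mu_j([-2\eta,2\eta])\le4\eta\,g(2\eta)$ and $g(\eta^2)\le\eta^{-2}\mu_j([-\eta/4,\eta/4])+16$. ∎

The next lemma shows that the labels have spectral mass on the wrong side of zero. This remains true for $\rho_j=1$, because the degrees fluctuate.

**Lemma 7.** *Let $\theta_j\to\infty$. The spectral measure of $\mathcal T_j$ at $\sigma$ gives mass $o(1)$ to $[-1,0]$. For an absolute constant $c_1>0$, it eventually gives mass at least $c_1/\theta_j^2$ to $[-1,-c_1/\sqrt d]$.*

*Proof.* Flipping the labels at odd depth reduces colour $2$ to colour $1$. So take $j=1$, and write $\rho=\rho_1$ and $X=\sqrt d\,\mathcal T_1$. In this proof $O(\cdot)$ and $o(\cdot)$ refer to the norm of $\mathcal H$.

Put $E_v=\sqrt{d/D_v}$, with $E_o=0$ if $D_o=0$. Then
$$Xh=d^{-1/2}E_o\sum_{v\sim o}E_vh(v),\qquad E_v=1-\frac{D_v-d}{2d}+O(1/d),$$
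and the last estimate holds in every fixed moment. Define
$$\zeta_v=d^{-1/2}\Big(\sum_{w\text{ child of }v}\big(\sigma_w-\tfrac\rho2\sigma_v\big)-\tfrac{\rho d}2\sigma_v\Big),\qquad\xi_0=\zeta_o,\qquad\xi_1=d^{-1/2}\sum_{v\sim o}\zeta_v .$$
Given $\sigma_v$, the variable $\zeta_v$ has mean zero and variance $\beta=1-\frac34\rho^2\ge\frac14$. So $\sigma,\xi_0,\xi_1$ are orthogonal, and $\|\xi_0\|^2=\|\xi_1\|^2=\beta$. We claim that, for some bounded scalar $b$,
$$X\sigma=\rho\sqrt d\,\sigma+\xi_0+o(1),\qquad X\xi_0=\xi_1+b\sigma+o(1),\qquad X\xi_1=O(1).\tag{5}$$

For the first relation, note that $\sum_{v\sim o}(E_v-1)\sigma_v=O(1)$ and $\sum_{v\sim o}\sigma_v=\rho d\sigma_o+O(\sqrt d)$. Then expand $E_o$.

For the second, use $\xi_0(v)=\zeta_v+d^{-1/2}(\sigma_o-\frac\rho2\sigma_v)$ for $v\sim o$. This gives
$$X\xi_0=E_o\xi_1+\frac{E_o}d\sum_{v\sim o}\Big(\sqrt d\,(E_v-1)\zeta_v+E_v\big(\sigma_o-\tfrac\rho2\sigma_v\big)\Big).$$
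Given $\sigma_o$, the summands are independent and identically distributed with bounded moments. By symmetry under flipping all labels, their mean has the form $b\sigma_o$.

For the third, moving the root gives
$$X\xi_1=\frac{E_o}d\sum_{v\sim o}E_v\Big(\sum_{w\text{ child of }v}\zeta_w+\zeta_o+O(d^{-1/2})\Big).$$
The $\zeta_w$ are independent and centered given the first two generations, so this is $O(1)$. This proves (5).

The first relation in (5) and Chebyshev's inequality give the first assertion of the lemma.

Let $\nu$ be the spectral measure of $X$ at $\xi_0$. By (5), its first moment is $o(1)$ and its second moment is bounded. Also
$$\beta+o(1)=\langle\xi_1,X\xi_0\rangle\le\tfrac12\beta+\|X\xi_1\|\,\nu(\{|x|>\tfrac12\})^{1/2}.$$
So $\int|x|\,d\nu$ is bounded below, and hence so is $\int_{x<0}|x|\,d\nu$. The second moment bound then gives $\nu([-1/c',-c'])\ge c'$ for an absolute $c'>0$.

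Let $P$ be the spectral projection of $X$ for this interval. By (5), $P\xi_0=(X-\rho\sqrt d)P\sigma+o(1)$. Therefore $\|P\sigma\|\ge(\sqrt{c'}-o(1))/(\rho\sqrt d+1/c')$, which is the second assertion. ∎

### C.3 Conclusion of the Proof

The hypotheses imply $d\to\infty$. Choose $\omega\to\infty$ with $\omega\le\log d$ and $p\ge\omega^3\theta^2\sqrt d\log d$. Put
$$\eta=\frac1{\omega^2\theta^2\sqrt d},\qquad q=\frac{\omega\log d}\eta\le p,\qquad M=\lceil\omega\theta^2\rceil .$$
Since $\theta^2\le2d$, we have $\eta\ge d^{-2}$ and $M\le d^2$.

Every polynomial below is supplied by Jackson's approximation theorem or built from such polynomials. Each has degree $d^{O(1)}$ and coefficient sum at most $e^{d^{O(1)}}$. If $c$ is small, Lemma 5 therefore applies to it with error at most $d^{-4}$.

**Step 1: counting eigenvalues.** Let $n_j$ be the number of eigenvalues of $T_j$ that are at least $-\eta/2$. Take a polynomial that lies between $1_{[-\eta/4,1]}-d^{-4}$ and $1_{[-\eta/2,1]}$ on $[-1,1]$. Lemmas 5 and 6 and the symmetry of $\mu_j$ give $\mathbb En_j\ge n/2+2nd^{-4}$.

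Changing one edge changes $T_j$ by a matrix of rank at most $4$. So $\operatorname{Var}n_j=O(nd)$ by the Efron–Stein inequality. Hence $n_j\ge n/2+nd^{-4}$ with probability tending to one.

By Lemma 1, every unit vector $x$ in the range of $V$ then satisfies
$$x^TA_j^qx\le2\Big(1+\frac\eta{2(1+\varepsilon)}\Big)^q .$$
Since $q\eta=\omega\log d$, the spectral measure of $T_j$ at $x$ gives mass at most $d^{-8}$ to $[-1,-\eta]$.

**Step 2: a polynomial that fixes the range of $V$.** Choose a polynomial $\psi$ with $|\psi|\le1$ on $[-1,1]$ such that
$$\psi\ge1-d^{-4}\ \text{ on }[-\eta,1],\qquad\psi\le-1+d^{-4}\ \text{ on }[-1,-2\eta].$$
Put
$$\Psi(T_1,T_2)=\frac1M\sum_{m=1}^M\big(\psi(T_1)\psi(T_2)\big)^m .$$
For $x$ as in Step 1 we have $\|\psi(T_j)x-x\|\le3d^{-4}$, so $\|\Psi^Tx-x\|\le6Md^{-4}=o(1)$. It follows that $\|V^T\chi\|\le\|\Psi\chi\|+o(1)$. By Lemma 5, applied to $\Psi^T\Psi$, it remains to prove
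$$\|\Psi(\mathcal T_1,\mathcal T_2)\sigma\|\to0 .\tag{6}$$

**Step 3: the computation on the tree.** Let $\Delta_j=\int\psi\,d\mu_j$, which is the $(o,o)$ entry of $\psi(T_j)$. By symmetry, $|\Delta_j|\le\mu_j([-2\eta,2\eta])+d^{-4}$. Lemma 6 gives
$$\Delta:=\max_j\|\Delta_j\|=O(\omega^{-2}\theta^{-2}),\qquad\text{so}\quad M\Delta\to0 .$$
Remove this diagonal term by setting
$$U_jh=\psi(\mathcal T_j)h-\Delta_jh=\sum_{v\ne o}\psi(T_j)(o,v)\,h(v),\qquad a_j=\langle\sigma,U_j\sigma\rangle .$$

Let $\mathcal H_j\subset\mathcal H$ consist of the functions with two properties. They change sign when all labels are flipped, and they depend only on $\sigma_o$ and on the branches attached to the root by edges of colour $j$. Then $\sigma\in\mathcal H_1\cap\mathcal H_2$, and $U_j$ maps $\mathcal H_{\bar j}$ into $\mathcal H_j$.

Take $h,h'\in\mathcal H_{\bar j}$, and condition on the labelled colour-$j$ component of the root. As $v$ ranges over this component, the pairs $(h(v),h'(v))$ are independent. The conditional mean of $h(v)$ is $\sigma_v\langle\sigma,h\rangle$, and that of $h(v)h'(v)$ is $\langle h,h'\rangle$. This gives three facts:

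1. $\|\Delta_jh\|=\|\Delta_j\|\,\|h\|$.
2. $\langle\sigma,U_jh\rangle=a_j\langle\sigma,h\rangle$.
3. If $h'$ is orthogonal to both $\sigma$ and $h$, then $U_jh'$ is orthogonal to both $\sigma$ and $U_jh$.

Put $h_m=(U_1U_2)^m\sigma$ and $a=a_1a_2$. By the first fact, for $m\le M$,
$$\|h_m\|\le(1+\Delta)^{2M}\le2,\qquad\big\|h_m-(\psi(\mathcal T_1)\psi(\mathcal T_2))^m\sigma\big\|\le4M\Delta\to0 .$$
By the second fact, $h_k-a^k\sigma$ is orthogonal to $\sigma$. Apply the third fact $2m$ times, starting from $h=\sigma$ and $h'=h_k-a^k\sigma$. This gives
$$\langle h_m,h_{m+k}\rangle=a^k\|h_m\|^2 .$$

Since $\eta\sqrt d\to0$, Lemma 7 gives $\frac12\le\langle\sigma,\psi(\mathcal T_j)\sigma\rangle\le1-c_1/\theta_j^2$. This number differs from $a_j$ by at most $\Delta=o(\theta^{-2})$. As $\min_j\theta_j\le\theta$, we get $0\le a\le1-c_1/(2\theta^2)$. Therefore
$$\Big\|\frac1M\sum_{m=1}^Mh_m\Big\|^2\le\frac8{M(1-a)}=O(1/\omega)\to0 .$$
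This proves (6), and with it Theorem 2. ∎

## D Results Quoted from Random Matrix Theory

Let $X=Z_0+\sum_iZ_i$ be an $N\times N$ Hermitian matrix. Here $Z_0$ is deterministic, and the $Z_i$ are independent, Hermitian and centered, with $\|Z_i\|\le R$. Let $\Sigma^2=\|\mathbb E(X-Z_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$.

The free model $X_{\rm free}$ is the matrix whose entries form a semicircular family with the same means and covariances, in a $C^*$-algebra with faithful trace $\tau$. It satisfies $\|X_{\rm free}-Z_0\|\le2\Sigma$.

**Theorem 3** ([12, 13])**.** *There is an absolute constant $C$ such that the following hold.*

*(a) For $s\ge0$, with probability at least $1-2Ne^{-s}$, every eigenvalue of $X$ is within*
$$C\Big(\sqrt{v\Sigma}\,(\log N)^{3/4}+v\sqrt s+R^{1/3}\Sigma^{2/3}s^{2/3}+Rs\Big)$$
*of the spectrum of $X_{\rm free}$.*

*(b) If $\operatorname{Im}\zeta=\eta>0$, then*
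$$\big\|\mathbb E(\zeta-X)^{-1}-(\mathrm{id}\otimes\tau)(\zeta-X_{\rm free})^{-1}\big\|\le C\,\frac{R\Sigma^2+R^3\log N}{\eta^4}+\frac{v^2\Sigma^2}{\eta^5}.$$

Part (a) is the sharp matrix concentration theorem of [13, Section 2.3], with the parameter $\sigma_*$ of that paper bounded by $v$. Part (b) combines the resolvent universality theorem of [13, Section 2.2] with [12, Theorem 2.8].
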